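# Stability of a wave equation coupled with a fast heat equation: orthogonal billiard trajectories and domains of constant width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a boundary-damped wave equation in a smooth bounded domain of $\mathbb R^n$, coupled through its boundary velocity with a fast heat equation. We ask in which domains the singular perturbation method is valid: when does exponential stability of the reduced order and boundary-layer systems imply uniform exponential stability of the full system, for all bounded coupling operators? Assume that the uncoupled wave equation is exponentially stable, and that almost every billiard ray issued normally from the coupling boundary reflects transversally for all times. Then the method is valid if and only if the length distribution of the rays that return orthogonally, without being absorbed, has a Fourier transform vanishing at infinity. In that case we also prove a Tikhonov theorem. For positively curved analytic convex domains, coupled on the whole boundary with constant coefficients, the method fails for some coefficients exactly when the domain has constant width.

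## 1 Introduction

Wave and heat equations that interact across a boundary are used as simplified models of fluid–structure interaction [19]. When diffusion is much faster than propagation, one would like to replace it by its equilibrium. The singular perturbation method (SPM) does so by splitting the problem into a slow *reduced order system* and a fast *boundary-layer system*. For ODEs, exponential stability of both implies that of the full system, and Tikhonov's theorem describes the solutions [8].

For PDEs, the method has been justified for slow ODEs coupled with fast infinite-dimensional systems [2, 11], for parabolic systems [16], and for certain backstepping designs [9]. It can fail when the slow part is hyperbolic [5, 14, 15]. Arias, Cerpa and Marx [1] justified it, under restrictions on the coefficients, for a string whose end displacement drives a fast heat equation. They left open the case where the heat equation is driven by the velocity, so that the coupling has the same order as the damping.

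The counterexamples just quoted are one-dimensional. We treat the velocity coupling in every dimension and show that the validity of the method is a property of the shape of the domain. To our knowledge, this dependence has not been observed before.

Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain with outer normal $\nu$. Split the components of $\partial\Omega$ into two sets $\Gamma_0$ and $\Gamma\neq\emptyset$. Put $U=L^2(\Gamma)$ and $Q=\Gamma\times(0,1)$, and denote the last coordinate of $Q$ by $r$. Consider

$$
\begin{cases}
u_{tt}=\Delta u &\text{in }\Omega,\\
u=0 &\text{on }\Gamma_0,\\
\partial_\nu u=-au_t+b\,p|_{r=0}&\text{on }\Gamma,\\
\varepsilon p_t=p_{rr}+\Delta_\Gamma p&\text{in }Q,\\
p_r|_{r=0}=c\,p|_{r=0},\qquad p_r|_{r=1}=d\,u_t|_\Gamma,
\end{cases}\tag{1}
$$

where $a,c,\varepsilon>0$ and $b,d\in\mathcal L(U)$. For $\Omega=(0,1)$ and $\Gamma=\{1\}$, this is the open case in [1, Section 5].

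The state $\mathbf u=(u,u_t)$ lies in the energy space $X$, with $\|\mathbf u\|_X^2=\|\nabla u\|^2+\|u_t\|^2$. If $\Gamma_0=\emptyset$, then $u$ is taken modulo constants. Unlabelled norms of functions are $L^2$ norms. Following [1], we weight the heat component by $\varepsilon$:
$$\|(\mathbf u,p)\|_\varepsilon^2=\|\mathbf u\|_X^2+\varepsilon\|p\|^2 .$$

For $w\in U$, let $Sw$ be the steady state of the heat equation in (1) with $w$ in place of $u_t|_\Gamma$. Put $H_0w=b\,(Sw)|_{r=0}$ and $\kappa=1/(1+a)$. The reduced order system is

$$
\bar u_{tt}=\Delta\bar u,\qquad \bar u|_{\Gamma_0}=0,\qquad \partial_\nu\bar u=-a\bar u_t+H_0\bar u_t\ \text{ on }\Gamma. \tag{2}
$$

The boundary-layer system, in the time $\tau=t/\varepsilon$ and the space $L^2(Q)$, is

$$
\bar p_\tau=\bar p_{rr}+\Delta_\Gamma\bar p,\qquad \bar p_r|_{r=0}=c\,\bar p|_{r=0},\qquad \bar p_r|_{r=1}=\kappa\,db\,\bar p|_{r=0}. \tag{3}
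$$

We will see that (2) is well posed whenever (3) is exponentially stable. We call (1) *uniformly exponentially stable* if, for some $\sigma<0$ and $C,\varepsilon^*>0$, all its solutions satisfy

$$
\|(\mathbf u,p)(t)\|_\varepsilon\le Ce^{\sigma t}\|(\mathbf u_0,p_0)\|_\varepsilon,\qquad t\ge0,\quad 0<\varepsilon<\varepsilon^*. \tag{4}
$$

From a point $y\in\Gamma$, launch a unit-speed billiard ray along the inner normal. Let $t_j(y)$, $x_j(y)$ and $\theta_j(y)$ be the time, the position and the angle with the normal at its $j$-th reflection, with $(t_0,x_0,\theta_0)=(0,y,0)$. Call $y$ *regular* if all reflections are transversal and $t_j\to\infty$. We use two hypotheses.

* **(H1)** Almost every $y\in\Gamma$ is regular.
* **(H2)** The wave equation in (1) with $b=0$ is exponentially stable in $X$.

By *strictly convex* we mean convex with positive principal curvatures. If $\Omega$ is strictly convex and $\Gamma=\partial\Omega$, then every point is regular [6] and (H2) holds [3].

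A reflection on $\Gamma$ is *absorbing* if $\cos\theta_j=a$. Let $\mathcal R$ be the set of regular points whose ray hits $\Gamma$ orthogonally at some positive time, with no absorbing reflection before that time. Let $\ell(y)$ be the first such time. For $a\ge1$, the proviso about absorption can be dropped. Our geometric condition is

$$
\lim_{\omega\to\infty}\int_{\mathcal R}e^{-i\omega\ell(y)}\,dy=0. \tag{5}
$$

It says that the distribution of $\ell$ is a Rajchman measure. It holds if $|\mathcal R|=0$, and it fails if $\ell$ is constant on a set of positive measure.

**Theorem 1.** *Fix $a,c>0$ and assume (H1) and (H2). The following are equivalent.*

*(i) For all $b,d\in\mathcal L(U)$ such that (2) and (3) are exponentially stable, (1) is uniformly exponentially stable.*

*(ii) Condition (5) holds.*

*If (5) fails, there are real rank-one operators $b,d$ and $\mu>0$ such that (2) and (3) are exponentially stable, while (1) has an eigenvalue of real part at least $\mu$ along a sequence $\varepsilon_k\to0$.*

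**Remark 2.** Freezing $u_t|_\Gamma$ in the fast time would give $\bar p_r|_{r=1}=0$ in (3), and that system is always stable. However, the boundary velocity responds instantly to a boundary force, with gain $\kappa$. Lemma 15 and Theorem 5 show that this response must be kept. In our counterexamples, both versions of the boundary-layer system are stable.

For constant coefficients the answer is explicit. Let
$$h(z)=\big(\sqrt z\sinh\sqrt z+c\cosh\sqrt z\big)^{-1},$$
let $\xi_*$ be the smallest positive number for which $h(i\xi_*)$ is real and negative, and put $\beta_*=(1+a)/|h(i\xi_*)|$.

**Theorem 3.** *Let $n\ge2$, let $\Omega$ be strictly convex with real-analytic boundary $\Gamma=\partial\Omega$, and let $b,d\in\mathbb R$. Then (2) and (3) are both exponentially stable if and only if $-\beta_*<bd<ac$. Moreover:*

*(i) If $\Omega$ does not have constant width, (1) is uniformly exponentially stable whenever $-\beta_*<bd<ac$.*

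*(ii) If $\Omega$ has constant width, there is $\beta_1\in(0,\beta_*)$ with the following property. Whenever $-\beta_*<bd<-\beta_1$, there is $\mu>0$ such that (1) has an eigenvalue of real part at least $\mu$ for every small $\varepsilon$.*

*(iii) If $bd<-\beta_*$ or $bd\ge ac$, then (1) is not exponentially stable for any small $\varepsilon$.*

**Remark 4.** Thus the SPM fails in a ball and is valid in every other ellipsoid. For $\Omega=(0,1)$ and $\Gamma=\{1\}$ we have $\mathcal R=\Gamma$ and $\ell=2$. By Theorem 1, the method therefore fails for some real $b,d$ in the system left open in [1].

Under (5), the reduced order system also gives the exact uniform rate. The Tikhonov approximation then holds without any smallness assumption on the data.

**Theorem 5.** *Assume (H1) and (5), and let $b,d\in\mathcal L(U)$ be such that (3) is exponentially stable. Let $\mathcal A_0$ be the generator of (2) and $\sigma_0$ its growth bound.*

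*(i) Estimate (4) holds, for suitable $C$ and $\varepsilon^*$, for every $\sigma>\sigma_0$. It holds for no $\sigma<\sigma_0$.*

*(ii) Let $\sigma>\sigma_0$, $\mathbf u_0\in\operatorname{dom}\mathcal A_0$ and $p_0\in L^2(Q)$. Let $\bar u$ solve (2) with data $\mathbf u_0$, put $\bar w=\bar u_t|_\Gamma$, and let $\bar p$ solve (3) with data $\bar p_0=p_0-S\bar w(0)$. Then, for small $\varepsilon$ and all $t\geq0$,*
$$\|\mathbf u(t)-\bar{\mathbf u}(t)\|_X\le Ce^{\sigma t}\big(\sqrt\varepsilon\,\|\bar p_0\|+\varepsilon\|\mathcal A_0\mathbf u_0\|_X\big),$$
*and*
$$\lim_{\varepsilon\to0}\ \sup_{t\ge0}\ e^{-\sigma t}\big\|p(t)-S\bar w(t)-\bar p(t/\varepsilon)\big\|=0 .$$

**Remark 6.** The idea that robustness is decided by the transfer function at high frequency comes from the theory of small delays; see Logemann, Rebarber and Weiss [10]. Here the heat equation has a compact transfer function, so only *weak* limits of the wave transfer function matter. Those limits see only orthogonal rays. Geodesics returning normally to a submanifold play a similar role for eigenfunction averages, in work of Canzani, Galkowski and Toth [4] and of Wyman and Xi [18], which builds on ideas of Safarov and of Sogge and Zelditch. We do not use those results.

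Section 2 proves well-posedness and identifies the weak limits. Section 3 treats the two subsystems and proves Theorems 1 and 3. Section 4 proves Theorem 5, and Section 5 lists open problems. Four auxiliary lemmas are in the appendix.

## 2 Well-posedness and high-frequency behaviour

We write $\mathbb C_+=\{\operatorname{Re}s>0\}$ and $\|f\|_\sigma=\|e^{-\sigma t}f\|_{L^2(0,\infty)}$. Hats denote Laplace transforms, $\mathcal Ff(\xi)=\int e^{-i\xi t}f\,dt$, and $\rightharpoonup$ denotes weak (operator) convergence.

### 2.1 Well-posedness

We use two standard facts about well-posed linear systems in Hilbert spaces [13, 17].

* **(F1)** If the growth bound is less than $\sigma$, the transfer function is analytic and bounded on $\operatorname{Re}s\ge\sigma$. The state $x$, input $g$ and output $w$ satisfy
$$\sup_te^{-\sigma t}\|x(t)\|+\|w\|_\sigma\le C(\|x(0)\|+\|g\|_\sigma).$$
If $g=0$ and $x(0)$ is in the domain of the generator $\mathcal A$, then $w'$ is the output produced by $\mathcal Ax(0)$.
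* **(F2)** The feedback connection of two systems with transfer functions $F,K$ is well posed if $(I-FK)^{-1}$ exists and is bounded on a right half-plane. An additional input to the first system then has transfer function $(I-FK)^{-1}F$.

Consider the wave equation with $u|_{\Gamma_0}=0$, input $g=(\partial_\nu u+au_t)|_\Gamma$ and output $w=u_t|_\Gamma$. It is a well-posed system, by the energy identity

$$
\tfrac12\tfrac{d}{dt}\|\mathbf u\|_X^2=\operatorname{Re}\langle g,w\rangle-a\|w\|^2. \tag{6}
$$

Its transfer function is $G(s)\phi=v|_\Gamma$, where
$$(s^2-\Delta)v=0,\qquad v|_{\Gamma_0}=0,\qquad \partial_\nu v+asv=s\phi\ \text{ on }\Gamma.$$
By (6), $\|G(s)\|\le1/a$ on $\mathbb C_+$. We also have $\overline{G(s)\phi}=G(\bar s)\bar\phi$, and Green's formula shows that the bilinear form $\int_\Gamma\psi\,G(s)\phi$ is symmetric.

For any $v$ vanishing on $\Gamma_0$ and $s\in\mathbb C_+$, multiply $(s^2-\Delta)v$ by $\overline{sv}$, integrate and take real parts. This gives

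$$
|s|\,\|v\|_U\le C\Big((\operatorname{Re}s)^{-1/2}\|(s^2-\Delta)v\|+\|\partial_\nu v+asv\|_U\Big). \tag{7}
$$

For the heat equation, let $V=H^1(Q)$ and define $A:V\to V'$, $D:U\to V'$ and $B:V\to U$ by
$$\langle Ap,q\rangle=\int_Q\nabla p\cdot\nabla\bar q+c\int_{r=0}p\bar q,\qquad \langle Dw,q\rangle=\int_{r=1}(dw)\,\bar q,\qquad Bp=b\,p|_{r=0}.$$
Put $R(z)=(z+A)^{-1}$. Then $S=A^{-1}D$, and separation of variables gives
$$H(z):=BR(z)D=b\,h(z-\Delta_\Gamma)\,d,\qquad H(0)=H_0 .$$

**Lemma 7.** *There is $\gamma>0$ such that, on $\operatorname{Re}z\ge-\gamma$, the operators $H(z)$ and $R(z)D$ are compact and analytic in $z$. With $\langle z\rangle=1+|z|$, they satisfy*

$$
\|R(z)D\|_{U\to L^2}+\|BR(z)\|_{L^2\to U}\le C\langle z\rangle^{-3/4},\qquad \|H(z)\|\le C\langle z\rangle^{-1/2}. \tag{8}
$$

*If $\varepsilon|\sigma|\le\gamma$, the solution of $\varepsilon p_t+Ap=Dw+f$ satisfies*

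$$
\sqrt\varepsilon\sup_te^{-\sigma t}\|p(t)\|+\|p\|_\sigma+\|Bp\|_\sigma\le C\big(\sqrt\varepsilon\|p_0\|+\|w\|_\sigma+\|f\|_\sigma\big). \tag{9}
$$

*Proof.* The form of $A$ is symmetric and coercive. Choose $\gamma>0$ with $A\ge2\gamma$. Then
$$N(p)^2:=\langle z\rangle\|p\|^2+\|p\|_V^2\le C|\langle(z+A)p,p\rangle|.$$
The trace map $V\to L^2(\partial Q)$ is compact, and
$$\|p\|_{L^2(\partial Q)}\le C\|p\|^{1/2}\|p\|_V^{1/2}\le C\langle z\rangle^{-1/4}N(p).$$
Hence $N(R(z)Dw)\le C\langle z\rangle^{-1/4}\|w\|$ and $N(R(z)f)\le C\langle z\rangle^{-1/2}\|f\|$, and (8) follows. Testing the equation with $e^{-2\sigma t}p$ gives (9). ∎

**Proposition 8.** *For every $\varepsilon>0$, system (1) defines a $C_0$-semigroup on $X\times L^2(Q)$. If $s\in\mathbb C_+$ and $I-G(s)H(\varepsilon s)$ is not invertible, then $s$ is an eigenvalue of its generator.*

*Proof.* By (8), $\|G(s)H(\varepsilon s)\|\le\frac12$ for large $\operatorname{Re}s$, so (F2) applies. If $I-G(s)H(\varepsilon s)$ is not invertible, the Fredholm alternative gives $w\ne0$ in its kernel. Let $v$ be the function defining $G(s)H(\varepsilon s)w$. Then $u=e^{st}v/s$ and $p=e^{st}R(\varepsilon s)Dw$ solve (1). ∎

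### 2.2 Weak limits of the wave transfer function

Let $\varrho=\operatorname{dist}(\cdot,\Gamma)$. Fix $\delta>0$ such that $\{\varrho\le3\delta\}$ is a smooth collar of $\Gamma$ disjoint from $\Gamma_0$. Fix a smooth function $\eta$ equal to $1$ on $(-\infty,\delta]$ and to $0$ on $[2\delta,\infty)$.

**Lemma 9.** *For $\phi\in C^\infty(\Gamma)$ and $\operatorname{Re}s\ge1$,*
$$\|G(s)\phi-\kappa\phi\|\le C_\phi\big(|s|^{-1}+e^{-\delta\operatorname{Re}s}\big).$$
*In particular, $G(s)\to\kappa I$ strongly as $\operatorname{Re}s\to\infty$.*

*Proof.* Solve $2\nabla\varrho\cdot\nabla\alpha+\alpha\Delta\varrho=0$ in the collar with $\alpha|_\Gamma=\kappa\phi$, and put $\tilde v=\eta(\varrho)\alpha e^{-s\varrho}$. Then
$$(\Delta-s^2)\tilde v=e^{-s\varrho}\big[\Delta(\eta(\varrho)\alpha)-2s\eta'(\varrho)\alpha\big],\qquad \partial_\nu\tilde v+as\tilde v=s\phi+\partial_\nu\alpha .$$
Apply (7) to $v-\tilde v$. The last assertion follows by density. ∎

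The property we need is

**(W)** For every $\sigma>0$, $G(s)\rightharpoonup\kappa I$ as $|s|\to\infty$ with $\operatorname{Re}s\ge\sigma$.

To study it, we localize in time. The function $G$ is the Laplace transform of an operator-valued distribution $\mathsf k$ supported in $[0,\infty)$. Put $G_\rho=\mathcal F(\rho\,\mathsf k)$. Whenever $\sigma>0$ and $e^{\sigma t}\rho$ is a Schwartz function,

$$
G_\rho(\omega)=\frac1{2\pi}\int\mathcal F(e^{\sigma t}\rho)(\xi)\,G(\sigma+i\omega-i\xi)\,d\xi. \tag{10}
$$

For $\zeta\in\mathbb C_+$ and $T>0$, choose $\rho_{\zeta,T}\in C_c^\infty(\mathbb R)$ equal to $e^{-\zeta t}\eta(t-T)$ for $t\ge-1$. Applying (10) to $e^{-\zeta t}(1-\eta(t-T))$, with $\sigma=\operatorname{Re}\zeta/2$, gives

$$
\sup_\omega\|G(\zeta+i\omega)-G_{\rho_{\zeta,T}}(\omega)\|\le C_\zeta\,e^{-T\operatorname{Re}\zeta/2}. \tag{11}
$$

Let $E_j$ be the set of regular $y$ with $x_j\in\Gamma$ and $\theta_j=0$. Let $O_T$ be the set of $y$ such that, for some $J$, the first $J+1$ reflections are transversal and $t_{J+1}>T$. The set $O_T$ is open, and it has full measure under (H1).

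**Lemma 10.** *Assume (H1). There are continuous functions $c_j$ on $E_j$ such that, for $\rho\in C_c^\infty((-\infty,T))$, $\phi\in C_c(O_T)$ and $\psi\in C(\Gamma)$,*

$$
\langle G_\rho(\omega)\phi,\psi\rangle=\kappa\rho(0)\langle\phi,\psi\rangle+\sum_{j\ge1}\int_{E_j}\rho(t_j)\,e^{-i\omega t_j}c_j\,\phi\,\overline{\psi(x_j)}\,dy+o(1) \tag{12}
$$

*as $\omega\to+\infty$. The sum is finite and its integrands are bounded. Moreover, $c_j(y)=0$ if and only if one of the reflections $1,\dots,j-1$ is absorbing.*

*Proof.* We use the classical Gaussian beam construction [7, 12], in the following form.

Let a ray with direction $\mathbf v$ leave $\partial\Omega\times\mathbb R$ transversally. At its starting point, prescribe the Taylor series, along $\partial\Omega\times\mathbb R$, of a phase and of amplitudes. Suppose that the phase vanishes there, that its differential is the restriction of $dt-\mathbf v\cdot dx$, and that its Hessian has positive definite imaginary part. Then, for every $N$, there is a finite sum
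$$(i\omega)^{-1}e^{i\omega\Phi}\sum_m\omega^{-m}A_m$$
that matches these series to any prescribed order and solves the wave equation up to $O(\omega^{-N})$ along a given compact piece of the ray. It is supported in an arbitrarily thin tube around the space-time ray, and $\operatorname{Im}\Phi$ is bounded below by a positive multiple of the squared distance to that ray. On the ray, $\Phi=0$, $d\Phi=dt-\mathbf v\cdot dx$, and $A_0$ solves a homogeneous linear ODE. The construction depends smoothly on parameters.

*Step 1: reflected beams.* By a partition of unity, we may assume that one $J$ works on all of $\operatorname{supp}\phi$. Take $\chi\in C_c^\infty((-1,1))$ equal to $1$ near $0$. For $y\in\operatorname{supp}\phi$, let $w_y$ be the output, starting from rest at $t=-1$, for the input
$$g_y(x,t)=\chi(t)\,e^{i\omega t-\omega(t^2+|x-y|^2)/2}.$$

We place a beam on each of the first $J+1$ segments of the ray from $y$. The first beam has boundary phase $t+\frac i2(t^2+|x-y|^2)$. Each later beam takes the boundary phase of the preceding one.

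At a reflection on $\Gamma$, the factor $(\partial_\nu+a\partial_t)\Phi$ equals $a+\cos\theta_j$ for the outgoing beam and $a-\cos\theta_j$ for the incoming one. Since $a+\cos\theta_j\neq0$, the boundary condition determines the Taylor series of the outgoing amplitudes recursively. The initial leading amplitude is $\kappa$. The leading reflection coefficient is $(\cos\theta_j-a)/(\cos\theta_j+a)$ on $\Gamma$, and $-1$ on $\Gamma_0$.

For $t<T$, the sum of these beams satisfies the equation and the boundary conditions up to $O(\omega^{-N})$ in $C^2$, with $N$ as large as we wish. Subtract an extension of the Dirichlet residual, and apply the energy estimate (6) with a source term. Uniformly in $y$, we obtain on $\Gamma\times(-1,T)$
$$w_y=\sum_{j\le J,\ x_j\in\Gamma}e^{i\omega\Phi_j}\big(\alpha_j+O(\omega^{-1})\big)+O_{L^2}(\omega^{-n}).$$
The $j$-th term is supported near $(x_j,t_j)$, where $\operatorname{Im}\Phi_j\ge C^{-1}(|x-x_j|^2+|t-t_j|^2)$. At that point,
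$$\Phi_j=0,\qquad\partial_t\Phi_j=1,\qquad|\nabla_\Gamma\Phi_j|=\sin\theta_j.$$
We have $\alpha_0(y,0)=\kappa$. For $j\ge1$, $\alpha_j(x_j,t_j)$ is the product of a nonzero transport factor, the earlier reflection coefficients, and $2\cos\theta_j/(\cos\theta_j+a)$.

*Step 2: testing one beam.* Consider
$$I_j(y,\omega)=\Big(\frac\omega{2\pi}\Big)^{n/2}\iint\rho(t)\overline{\psi(x)}\,e^{i\omega(\Phi_j-t+t_j)}\big(\alpha_j+O(\omega^{-1})\big)\,dx\,dt .$$
Take normal coordinates on $\Gamma\times\mathbb R$ at $(x_j,t_j)$ and rescale them by $\omega^{-1/2}$. The integrand is then dominated by a fixed Gaussian, so $I_j$ is bounded uniformly in $y$ and $\omega$.

If $\theta_j\ne0$, the rescaled phase has a linear part of size $\sqrt\omega\sin\theta_j$, while the rest of the integrand converges in $L^1$. Thus $I_j\to0$ by the Riemann–Lebesgue lemma. If $\theta_j=0$, there is no linear part, and
$$I_j\to\rho(t_j)\overline{\psi(x_j)}\,c_j(y),\qquad c_j:=\alpha_j\det(-i\Phi_j'')^{-1/2}\big|_{(x_j,t_j)} .$$
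In particular $c_0=\kappa$, and $c_j$ has the stated properties.

*Step 3: superposition.* The input $(\omega/2\pi)^{n/2}\int\phi(y)g_y\,dy$ equals $\phi_\omega(x)\chi_\omega(t)$, where $\phi_\omega\to\phi$ in $U$ and
$$\chi_\omega(t)=(\omega/2\pi)^{1/2}\chi(t)e^{i\omega t-\omega t^2/2}.$$
Let $w$ be its output. By Step 2 and dominated convergence in $y$, the integral $\int\rho(t)e^{-i\omega t}\langle w(t),\psi\rangle dt$ equals the right side of (12). It also equals
$$\frac1{2\pi}\int\mathcal F(e^t\rho)(\xi)\,\hat\chi_\omega(1+i\omega-i\xi)\,\langle G(1+i\omega-i\xi)\phi_\omega,\psi\rangle\,d\xi .$$
The factor $\hat\chi_\omega(1+i\omega-i\xi)$ is uniformly bounded and tends to $1$ for each $\xi$. By (10), this expression is $\langle G_\rho(\omega)\phi,\psi\rangle+o(1)$. ∎

**Proposition 11.** *Under (H1), property (W) is equivalent to (5).*

*Proof.* Assume (5). After an orthogonal reflection, a ray retraces its path. Hence the ray from $y\in\mathcal R$ meets $\Gamma$ orthogonally exactly at the multiples of $\ell(y)$. The set $E_j\cap\{c_j\ne0\}$ is therefore contained in $\mathcal R$, and it splits into pieces on which $t_j=k\ell$, with $1\le k\le j$. By Lemma 20, every integral in (12) tends to zero.

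By density, $G_\rho(\omega)\rightharpoonup\kappa\rho(0)I$ for all $\rho\in C_c^\infty(\mathbb R)$. Then (11) gives $G(\zeta+i\omega)\rightharpoonup\kappa I$ as $\omega\to+\infty$, locally uniformly in $\zeta\in\mathbb C_+$ by Vitali's theorem. Complex conjugation handles $\omega\to-\infty$, and Lemma 9 handles large real parts. This proves (W).

Conversely, assume (W). By (10), $G_\rho(\omega)\rightharpoonup\kappa\rho(0)I$. Let $y_0\in\mathcal R$ have its first orthogonal return at the $j$-th reflection, and let $T>\ell(y_0)$. Choose a neighbourhood $\mathcal N\subset O_T$ of $y_0$ and a function $\rho$ such that:

* on $\mathcal N$, we have $\rho(t_j)=1$ and $\rho(t_i)=0$ for all $i\ne j$;
* the set $E=\mathcal N\cap E_j$ lies in $\mathcal R$, and $\ell=t_j$ on $E$;
* $c_j$ and $1/c_j$ are bounded on $E$.

This is possible by continuity, since being non-orthogonal and being non-absorbing are open conditions on a reflection.

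Formula (12) with $\psi=1$ gives $\int_Ee^{-i\omega\ell}c_j\phi\,dy\to0$ for all $\phi\in C_c(\mathcal N)$. By density, $\int_Ee^{-i\omega\ell}f\,dy\to0$ for all $f\in L^1(E)$. Countably many such sets $E$ cover $\mathcal R$. Making them disjoint and summing gives (5). ∎

### 2.3 Convex domains

In this subsection $n\ge2$, $\Omega$ is strictly convex, and $\Gamma=\partial\Omega$. Here and below, $\mathbf e=|\Gamma|^{-1/2}$ denotes the normalized constant function on $\Gamma$.

**Lemma 12.** *If $\Gamma$ is analytic and $\Omega$ does not have constant width, then $|\mathcal R|=0$.*

*Proof.* Suppose $|E_j|>0$ for some $j\ge1$. The function $\sin^2\theta_j$ is analytic on the connected manifold $\Gamma$, so it vanishes identically. All the trajectories $x_0,\dots,x_j$ are then orthogonal at both ends, and the first variation formula shows that $t_j$ is constant.

Let $L$ be the diameter of $\Omega$. The ray from an endpoint of a diameter runs back and forth along it, so $t_j\equiv jL$. No chord is longer than $L$, so every normal chord has length $L$. The width in each direction $\nu(y)$ is then at least $L$, and hence equal to $L$. This contradicts the hypothesis. ∎

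**Lemma 13.** *Let $\Omega$ have constant width $L$. There is a bounded analytic function $\mathcal G$ on the unit disc such that*
$$G(\zeta+i\omega)\rightharpoonup\mathcal G(e^{-L\zeta})\quad\text{for }\zeta\in\mathbb C_+,\text{ as }\omega\to\infty\text{ in }\tfrac{2\pi}L\mathbb N .$$
*It satisfies $\mathcal G(0)=\kappa I$ and $\langle\mathcal G'(0)\mathbf e,\mathbf e\rangle\ne0$.*

*Proof.* The diameter is $L$, so the boundary point with normal $-\nu(y)$ must be $y-L\nu(y)$. Thus $x_1=y-L\nu(y)$, $E_j=\Gamma$ and $t_j=jL$.

Apply (12) to $\rho_{\zeta,JL}$ with $\omega\in\frac{2\pi}L\mathbb N$, and then let $J\to\infty$ in (11). The weak limit exists, has norm at most $1/a$, and is given for continuous $\phi,\psi$ by the convergent series
$$\langle\mathcal G(\lambda)\phi,\psi\rangle=\kappa\langle\phi,\psi\rangle+\sum_{j\ge1}\lambda^j\int_\Gamma c_j\,\phi\,\overline{\psi(x_j)}\,dy .$$
It remains to show that $\int_\Gamma c_1\ne0$.

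Use Cartesian coordinates $(x',l)$ centred at $y$, with $l$ along the inner normal. To second order, $\Gamma$ is given by $l=\frac12P_0x'\cdot x'$ near $y$, and by $l=L-\frac12P_1x'\cdot x'$ near $x_1$. Differentiating $\nu(y-L\nu(y))=-\nu(y)$ gives
$$P_1(I-LP_0)=-P_0 .$$
For the first beam, the eikonal and transport equations give, to second order in the phase,
$$\Phi=(t-l)+\tfrac i2(t-l)^2+\tfrac12M(l)x'\cdot x',\qquad A_0|_{\rm ray}=\kappa\det(I-lM_0)^{-1/2}.$$
Here $M'=M^2$, that is, $M(l)=M_0(I-lM_0)^{-1}$, and $M_0=P_0+iI$. The Hessian of $\Phi_1$ is block diagonal, with blocks $i$ and $M(L)+P_1$. Moreover,
$$(M(L)+P_1)(I-LM_0)=M_0+P_1(I-LM_0)=i(I-LP_1).$$
Since $\alpha_1=2\kappa A_0$ at $(x_1,L)$, we obtain
$$c_1(y)^2=4\kappa^4/\det(I-LP_1)\in\mathbb R\setminus\{0\}.$$
As $c_1$ is continuous and $\Gamma$ is connected, $c_1$ has constant argument. Its integral is therefore nonzero. ∎

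## 3 Stability analysis for small $\varepsilon$

Setting $\varepsilon=0$ in $\varepsilon p_t+Ap=Dw$ gives $p=Sw$, which leads to (2). In the fast time, the wave transfer function is $G(z/\varepsilon)$, which tends to $\kappa I$ by Lemma 9. This leads to $\bar p_\tau+A\bar p=\kappa DB\bar p$, which is (3).

### 3.1 Reduced order system

**Proposition 14.** *Suppose that $I-\kappa H_0$ is invertible. Then (2), with an additional boundary input, is a well-posed system with transfer function $G_0=(I-GH_0)^{-1}G$. Let $\sigma_0$ be its growth bound.*

*(a) If (W) holds and $\sigma>\sigma_0$, then $G_0(s)\rightharpoonup G_0^\infty:=\kappa(I-\kappa H_0)^{-1}$ as $|s|\to\infty$ with $\operatorname{Re}s\ge\sigma$.*

*(b) If (H2) holds and $H_0=H_0^*\le a'I$ for some $a'<a$, then (2) is exponentially stable.*

*Proof.* By Lemmas 9 and 18, $(I-GH_0)^{-1}$ exists and is bounded on a right half-plane, so (F2) applies.

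(a) On that half-plane, the limit follows from (W) and Lemma 18. Fix $\sigma'\in(\sigma_0,\sigma)$. By (F1), the functions $\zeta\mapsto\langle G_0(\zeta+i\omega)\phi,\psi\rangle$ are uniformly bounded on $\operatorname{Re}\zeta>\sigma'$. By Vitali's theorem, their convergence as $|\omega|\to\infty$ extends locally uniformly to this larger half-plane.

(b) By (6), the output $\bar w$ belongs to $L^2(0,\infty;U)$. So $\bar u$ solves the exponentially stable damped wave equation with the square-integrable input $H_0\bar w$, and hence $\bar{\mathbf u}\in L^2(0,\infty;X)$. By Datko's theorem, a semigroup whose orbits are all square integrable is exponentially stable. ∎

### 3.2 Boundary-layer system

**Lemma 15.** *System (3) is exponentially stable if and only if $I-\kappa H(z)$ is invertible for all $\operatorname{Re}z\ge0$. In that case,*
$$\Lambda(z):=\kappa(I-\kappa H(z))^{-1}$$
*is bounded on $\operatorname{Re}z\ge-\gamma'$ for some $\gamma'>0$. If invertibility fails at some $z_0\in\mathbb C_+$, then (1) has eigenvalues $s_\varepsilon$ with $\varepsilon s_\varepsilon\to z_0$ as $\varepsilon\to0$.*

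*Proof.* By the trace inequality, $-A+\kappa DB$ generates an analytic semigroup with compact resolvent. Exponential stability is therefore equivalent to the absence of eigenvalues in $\operatorname{Re}z\ge0$. The map $p\mapsto Bp$ identifies the eigenspace at such a $z$ with $\ker(I-\kappa H(z))$.

The bound on $\Lambda$ follows from continuity and (8). For the last assertion, apply Lemma 19 to $G(\zeta/\varepsilon)$ and $H(\zeta)$, and then use Proposition 8. ∎

**Lemma 16.** *The number $\xi_*$ exists. The function $h$ decreases from $1/c$ to $0$ on $[0,\infty)$, and $|h(x+i\xi_*)|<|h(i\xi_*)|$ for $x>0$. For real $\beta$, the function $1-\kappa\beta h$ has no zero in $\operatorname{Re}z\ge0$ if and only if $-\beta_*<\beta<c/\kappa$. If $\beta<-\beta_*$, it has a zero in $\mathbb C_+$.*

*Proof.* The function $1/h$ is entire of order $1/2$. Its zeros are $-\lambda_k$, where the $\lambda_k>0$ are the Robin–Neumann eigenvalues on $(0,1)$. Hadamard's theorem gives
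$$h(z)=c^{-1}\prod_k(1+z/\lambda_k)^{-1}.$$
For $x,\xi\ge0$, the modulus $|h(x+i\xi)|$ is thus strictly decreasing in each variable. The positive values of $h$ on $\operatorname{Re}z\geq0$ form the interval $(0,1/c]$.

The phase lag $\sum_k\arctan\frac{\xi}{\lambda_k+x}$ increases from $0$ to $\infty$ with $\xi$, and decreases with $x$. It equals $\pi$ on a continuous increasing curve $\xi(x)$ with $\xi(0)=\xi_*$. Along this curve, $h$ runs through $[h(i\xi_*),0)$. Any point of the closed right half-plane where $h<0$ has $|\xi|\ge\xi_*$, so $h$ takes no other negative value there. Since $\kappa h(i\xi_*)=-1/\beta_*$, the claims follow. ∎

### 3.3 Full system

We regard (1) as the reduced order system in feedback with $K_\varepsilon(s)=H(\varepsilon s)-H_0$. This perturbation need not be small in norm, but it is compact.

**Proposition 17.** *Assume (W), let (3) be exponentially stable, and let $\sigma>\sigma_0$. For small $\varepsilon$, the operators $(I-G_0K_\varepsilon)^{-1}$ and $\Lambda_\varepsilon=(I-G_0K_\varepsilon)^{-1}G_0$ are bounded on $\operatorname{Re}s\ge\sigma$, uniformly in $\varepsilon$. As $\varepsilon\to0$,*

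$$
\Lambda_\varepsilon(\sigma+i\xi/\varepsilon)\rightharpoonup\Lambda(i\xi)\qquad\text{for every }\xi\ne0. \tag{13}
$$

*Moreover, the solutions of (1), with a source $f$ added to the heat equation, satisfy*

$$
\sup_te^{-\sigma t}\|(\mathbf u,p)(t)\|_\varepsilon+\|p\|_\sigma\le C\big(\|(\mathbf u_0,p_0)\|_\varepsilon+\|f\|_\sigma\big), \tag{14}
$$

*where $C$ does not depend on $\varepsilon$.*

*Proof.* Suppose that the uniform bound fails along sequences $\varepsilon_k\to0$ and $s_k$ with $\operatorname{Re}s_k\ge\sigma$. Along a bounded subsequence of $s_k$, we would have $K_{\varepsilon_k}(s_k)\to0$ with $G_0(s_k)$ bounded, which is impossible. Hence $|s_k|\to\infty$, and $G_0(s_k)\rightharpoonup G_0^\infty$ by Proposition 14.

Passing to a subsequence, $\varepsilon_ks_k\to z$, where $\operatorname{Re}z\ge0$ or $z=\infty$. With the convention $H(\infty)=0$, we have $K_{\varepsilon_k}(s_k)\to H(z)-H_0$ in norm. The operator
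$$I-G_0^\infty(H(z)-H_0)=(I-\kappa H_0)^{-1}(I-\kappa H(z))$$
is invertible by Lemma 15, and Lemma 18 gives a contradiction. The same identity and Lemma 18 prove (13).

For (14), let $\bar w$ be the output of (2) with data $\mathbf u_0$. Let $g_0=Bp^0$, where $\varepsilon p^0_t+Ap^0=f$ and $p^0(0)=p_0$. The wave component of (1) solves (2) with the additional input $\tilde g=Bp-H_0w$, whose Laplace transform is $K_\varepsilon\hat w+\hat g_0$. For large $\operatorname{Re}s$, it follows that

$$
\hat w=(I-G_0K_\varepsilon)^{-1}\big(\hat{\bar w}+G_0\hat g_0\big). \tag{15}
$$

By (F1), (9) and the Paley–Wiener theorem, $\|w\|_\sigma$ is bounded by the right side of (14). Then (9) bounds $p$ and $\tilde g$, and (F1) bounds $\mathbf u$. ∎

**Proof of Theorem 1.** If (5) holds, Proposition 11 gives (W). Then (14), with $\sigma\in(\sigma_0,0)$, proves (i).

Suppose that (5) fails, so that (W) fails. By symmetry, polarization and density, (W) already fails for the scalar function $\langle G(s)\phi,\phi\rangle$, for some real smooth $\phi$ of norm one. By Lemma 9, it fails along a sequence with bounded real parts. Conjugation and Montel's theorem give $\omega_k\to+\infty$ such that
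$$\langle G(\zeta+i\omega_k)\phi,\phi\rangle\to\Theta(\zeta)$$
locally uniformly on $\mathbb C_+$, with $\Theta\not\equiv\kappa$.

Lemma 9 gives $|\Theta(\zeta)-\kappa|\le Ce^{-\delta\operatorname{Re}\zeta}$ for $\operatorname{Re}\zeta\ge1$. By Lemma 21, there is $\zeta_0\in\mathbb C_+$ such that $\kappa_1:=\Theta(\zeta_0)$ is real and larger than $\kappa$. Define
$$\beta=-\beta_*\kappa/\kappa_1,\qquad d=\langle\cdot,\phi\rangle\,\mathbf e,\qquad b=\beta\langle\cdot,\mathbf e\rangle\,\phi .$$
Then $H(z)=\beta h(z)\langle\cdot,\phi\rangle\phi$ and $-\beta_*<\beta<0$. System (3) is exponentially stable by Lemmas 15 and 16. Since $H_0\le0$, so is (2), by Proposition 14(b).

Take $\varepsilon_k=\xi_*/\omega_k$. At $s=\zeta+i\omega_k$, the Fredholm determinant of $I-G(s)H(\varepsilon_ks)$ is
$$1-\beta h(i\xi_*+\varepsilon_k\zeta)\langle G(\zeta+i\omega_k)\phi,\phi\rangle\ \longrightarrow\ 1-\Theta(\zeta)/\kappa_1 .$$
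The limit vanishes at $\zeta_0$ but not identically. By Hurwitz's theorem and Proposition 8, (1) has eigenvalues $\zeta_k+i\omega_k$ with $\zeta_k\to\zeta_0$. This proves the last assertion, and shows that (i) fails. ∎

**Proof of Theorem 3.** Put $\beta=bd$, so that $H(z)=\beta h(z-\Delta_\Gamma)$. The spectrum of $-\Delta_\Gamma$ is nonnegative and contains $0$. By Lemmas 15 and 16, (3) is exponentially stable exactly when $-\beta_*<\beta<c/\kappa$, and (1) is unstable for small $\varepsilon$ when $\beta<-\beta_*$. If $-\beta_*<\beta<ac$, then $H_0\le\max(0,\beta/c)I$, so (2) is exponentially stable by Proposition 14(b).

If $\beta=ac$, then $u=t$, $p=d(1/c+r)$ solves (1), and $\bar u=t$ solves (2). These solutions have constant nonzero norm.

Let $\beta>ac$. For $s>0$ and $\varepsilon\ge0$, the operator $H(\varepsilon s)^{1/2}G(s)H(\varepsilon s)^{1/2}$ is compact, self-adjoint and nonnegative. Its largest eigenvalue is continuous in $s$ and is at least $\beta h(\varepsilon s)\langle G(s)\mathbf e,\mathbf e\rangle$. Applying (7) to $v-\mathbf e/a$ shows that $G(s)\mathbf e\to\mathbf e/a$ as $s\to0$. So this eigenvalue exceeds $1$ for small $s$.

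As $s\to\infty$, the eigenvalue tends to $0$ if $\varepsilon>0$. If $\varepsilon=0$ and (3) is stable, it tends to $\kappa\beta/c<1$. In both cases it equals $1$ for some $s>0$. As in Proposition 8, this gives a growing solution of (1), respectively (2). The first assertion and (iii) are proved.

Part (i) follows from Lemma 12 and Theorem 1.

For (ii), let $K_*=h(i\xi_*-\Delta_\Gamma)$. This is a compact normal operator. By Lemma 16 and the connectedness of $\Gamma$, its eigenvalue $h(i\xi_*)$ is simple, with eigenvector $\mathbf e$. By Lemma 13 and analytic perturbation theory, $\mathcal G(\lambda)K_*$ has an eigenvalue $m(\lambda)$, analytic near $0$, with
$$m(0)=-1/\beta_*,\qquad m'(0)=h(i\xi_*)\langle\mathcal G'(0)\mathbf e,\mathbf e\rangle\ne0 .$$
Hence, for every $\beta>-\beta_*$ close enough to $-\beta_*$, there is $\lambda_0$ with $0<|\lambda_0|<1$ and $m(\lambda_0)=1/\beta$. Write $\lambda_0=e^{-L\zeta_0}$ with $\zeta_0\in\mathbb C_+$. The operator $I-\beta\mathcal G(e^{-L\zeta})K_*$ is not invertible at $\zeta_0$. It is invertible for large $\operatorname{Re}\zeta$, because it tends to $I-\kappa H(i\xi_*)$.

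Given any sequence $\varepsilon_k\to0$, choose $\omega_k\in\frac{2\pi}L\mathbb N$ with $\varepsilon_k\omega_k\to\xi_*$. Apply Lemma 19 to $G(\zeta+i\omega_k)$ and $H(\varepsilon_k(\zeta+i\omega_k))$. For large $k$, Proposition 8 gives an eigenvalue of (1) with real part at least $\operatorname{Re}\zeta_0/2$. Since the sequence was arbitrary, (ii) follows. ∎

## 4 Tikhonov theorem

The initial layer of the heat equation sends a short pulse into $\Omega$. To approximate $p$ uniformly in time, we must show that the echoes of this pulse do not excite the heat equation again. This is the role of (13).

**Proof of Theorem 5.** Property (W) holds by Proposition 11, so (14) gives (4) for $\sigma>\sigma_0$.

Take data as in (ii). By (F1), $\|\bar w'\|_\sigma\le C\|\mathcal A_0\mathbf u_0\|_X$. The function $q=p-S\bar w$ satisfies
$$\varepsilon q_t+Aq=D(w-\bar w)-\varepsilon S\bar w',\qquad Bq=Bp-H_0\bar w .$$
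Thus $(\mathbf u-\bar{\mathbf u},q)$ solves (1) with initial data $(0,\bar p_0)$ and source $f=-\varepsilon S\bar w'$. Estimate (14) gives the bound on $\mathbf u-\bar{\mathbf u}$.

In particular, $\mathbf u(t)\to\bar{\mathbf u}(t)$ for a dense set of data. Any uniform estimate (4) therefore passes to (2), which completes the proof of (i).

By linearity, $q=q^1+q^2$, where $q^1$ is produced by the initial data and $q^2$ by the source. By (14), $\sup_te^{-\sigma t}\|q^2(t)\|=O(\sqrt\varepsilon)$.

For $q^1$, put $z=\varepsilon s$. We use (15) with zero wave data and $\hat g_0=\varepsilon BR(z)\bar p_0$, and find
$$\hat q^1(s)=\varepsilon R(z)\bar p_0+\varepsilon R(z)D\,\Lambda_\varepsilon(s)\,BR(z)\bar p_0 .$$
The Laplace transform of $\bar p(t/\varepsilon)$ is the same expression with $\Lambda(z)$ in place of $\Lambda_\varepsilon(s)$. Invert the difference along $s=\sigma+i\xi/\varepsilon$, so that $z=\varepsilon\sigma+i\xi$:
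$$\sup_te^{-\sigma t}\|q^1(t)-\bar p(t/\varepsilon)\|\le\frac1{2\pi}\int\Big\|R(z)D\big[\Lambda_\varepsilon(\sigma+i\xi/\varepsilon)-\Lambda(z)\big]BR(z)\bar p_0\Big\|\,d\xi .$$
By (8), the integrand is at most $C\langle\xi\rangle^{-3/2}\|\bar p_0\|$. For each $\xi\ne0$, the vector $BR(z)\bar p_0$ converges strongly, and the bracket tends weakly to zero by (13). Finally, $R(z)D$ converges in norm to a compact operator. The integrand therefore tends to zero, and dominated convergence finishes the proof. ∎

## 5 Conclusions and open problems

Under (H1) and (H2), the validity of the SPM for (1) is decided by the rays that leave and meet $\Gamma$ orthogonally. In one dimension these rays all return in phase, and the method can fail. Among analytic strictly convex domains coupled on the whole boundary, this happens only for bodies of constant width.

Several questions remain open here.

* We have not treated domains in which a set of normal rays of positive measure grazes the boundary.
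* Theorem 3 does not cover the full system at the endpoint $bd=-\beta_*$.
* We have not decided whether a smooth domain can satisfy (5) with $|\mathcal R|>0$.
* The threshold $\varepsilon^*$ comes from a compactness argument. It would be useful to estimate it, for instance for an ellipse close to a disc.

## A Some useful lemmas

**Lemma 18.** *Let $F_k\rightharpoonup F$ in $\mathcal L(U)$, and let $K_k$ be compact with $K_k\to K$ in norm. If $I-FK$ is invertible, then $I-F_kK_k$ is invertible for large $k$, with uniformly bounded inverse, and*
$$(I-F_kK_k)^{-1}F_k\rightharpoonup(I-FK)^{-1}F.$$

*Proof.* If $w_k\rightharpoonup w$, then $K_kw_k\to Kw$ strongly, and so

$$
F_kK_kw_k\rightharpoonup FKw. \tag{16}
$$

Suppose that $\|w_k\|=1$ and $(I-F_kK_k)w_k\to0$ along a subsequence. We may assume $w_k\rightharpoonup w$, and (16) forces $w=0$. Then $K_kw_k\to0$, so $w_k\to0$ strongly, a contradiction. The Fredholm alternative now gives invertibility, with a uniform bound.

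For $f\in U$, the vectors $w_k=(I-F_kK_k)^{-1}F_kf$ are bounded. By (16), each weak cluster point solves $w-FKw=Ff$, which determines it. ∎

**Lemma 19.** *Let $F_k,K_k:\mathbb C_+\to\mathcal L(U)$ be analytic. Suppose that the $F_k$ are uniformly bounded with $F_k\rightharpoonup F$ pointwise, and that the $K_k$ have compact values with $K_k\to K$ in norm, locally uniformly. Suppose that $I-FK$ is invertible somewhere, but not at $\zeta_0$. Then every disc centred at $\zeta_0$ contains, for large $k$, a point where $I-F_kK_k$ is not invertible.*

*Proof.* By the analytic Fredholm theorem, $I-FK$ is invertible on every small circle around $\zeta_0$. By Vitali's theorem and Lemma 18, $(I-F_kK_k)^{-1}$ is uniformly bounded on such a circle for large $k$.

If these inverses existed in the whole disc along a subsequence, the maximum principle would bound them at $\zeta_0$. Solving $(I-F_kK_k)(\zeta_0)w_k=f$ and using (16), we would find that $(I-FK)(\zeta_0)$ is onto, and hence invertible. ∎

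The next lemma is the classical hereditary property of Rajchman measures.

**Lemma 20.** *If (5) holds, then $\int_{\mathcal R}e^{-i\omega\ell}f\,dy\to0$ as $\omega\to\infty$, for every $f\in L^1(\mathcal R)$.*

*Proof.* Let $\mathfrak m$ be the image of $dy|_{\mathcal R}$ under $\ell$. The image of $f\,dy$ is $\tilde f\,\mathfrak m$ for some $\tilde f\in L^1(\mathfrak m)$. By density, we may take $\tilde f\in C_c^\infty(\mathbb R)$. Then $\mathcal F(\tilde f\mathfrak m)=\frac1{2\pi}\mathcal F\tilde f*\mathcal F\mathfrak m$, which tends to zero by dominated convergence. ∎

**Lemma 21.** *Let $f\not\equiv0$ be analytic on $\mathbb C_+$, with $|f(x)|\le Ce^{-\delta x}$ for real $x\ge1$. Then $f$ takes a positive real value.*

*Proof.* Suppose not. Since $f$ is nonconstant, its image is open, so it avoids all of $[0,\infty)$. The principal root $\sqrt{-f}$ then has positive real part. Harnack's inequality gives $\operatorname{Re}\sqrt{-f(x)}\ge C^{-1}/x$ for $x\ge1$, which contradicts the exponential decay. ∎

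## References

[1] G. Arias, E. Cerpa, S. Marx, *Stability analysis of a linear system coupling wave and heat equations with different time scales*, arXiv:2306.01852.

[2] G. Arias, S. Marx, G. Mazanti, *Frequency domain approach for the stability analysis of a fast hyperbolic PDE coupled with a slow ODE*, arXiv:2304.01977.

[3] C. Bardos, G. Lebeau, J. Rauch, *Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary*, SIAM J. Control Optim. 30 (1992).

[4] Y. Canzani, J. Galkowski, J. A. Toth, *Averages of eigenfunctions over hypersurfaces*, Comm. Math. Phys. 360 (2018).

[5] E. Cerpa, C. Prieur, *Effect of time scales on stability of coupled systems involving the wave equation*, IEEE Conference on Decision and Control, 2017.

[6] P. M. Gruber, *Convex billiards*, Geom. Dedicata 33 (1990).

[7] A. Katchalov, Y. Kurylev, M. Lassas, *Inverse Boundary Spectral Problems*, Chapman & Hall/CRC, 2001.

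[8] P. Kokotović, H. K. Khalil, J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*, SIAM, 1999.

[9] M. Krstic, *Stabilization of a heterodirectional bradytachic (1D, 2D) PDE pair*, arXiv:2609.14941.

[10] H. Logemann, R. Rebarber, G. Weiss, *Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop*, SIAM J. Control Optim. 34 (1996).

[11] S. Marx, *Coercive ISS-Lyapunov functionals for regular infinite-dimensional systems and applications*, arXiv:2403.11596.

[12] J. Ralston, *Gaussian beams and the propagation of singularities*, in Studies in Partial Differential Equations, MAA Stud. Math. 23, 1982.

[13] O. Staffans, *Well-Posed Linear Systems*, Cambridge University Press, 2005.

[14] Y. Tang, G. Mazanti, *Stability analysis of coupled linear ODE-hyperbolic PDE systems with two time scales*, Automatica 85 (2017).

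[15] Y. Tang, C. Prieur, A. Girard, *Tikhonov theorem for linear hyperbolic systems*, Automatica 57 (2015).

[16] P. Wang, E. Fridman, *Constructive continuous and sampled-data control of nonstandard singularly perturbed parabolic systems*, arXiv:2611.30841.

[17] G. Weiss, *Regular linear systems with feedback*, Math. Control Signals Systems 7 (1994).

[18] E. L. Wyman, Y. Xi, *A two term Kuznecov sum formula*, arXiv:2204.13525.

[19] X. Zhang, E. Zuazua, *Long-time behavior of a coupled heat-wave system arising in fluid-structure interaction*, Arch. Ration. Mech. Anal. 184 (2007).
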